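# Forecasting Adjacent Inputs With Different Labels From Fewer Examples Than Learning Requires

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A data complexity measure is most useful when it tells us, from a small sample, what will happen with a large one. In this paper, we determine how far such a forecast can reach for neighbouring inputs with different labels, with no assumption on the distribution or the labelling rule. We first give an explicit forecast for a general class of neighbourhood statistics. We then consider predicting, from $N$ examples in $\mathbb R^k$, the error of the nearest neighbour classifier trained on $m\ge 3N$ examples. We prove that the smallest possible prediction error is $e^{-\lambda}$, up to a fixed power of $2+\lambda$. Here $\lambda=(N/m)\log^+(N/\tau_k)$, and $\tau_k$ is the kissing number of $\mathbb R^k$. Finally, we show that in fixed dimension $O(m/\log m)$ examples suffice to construct the whole labelled neighbour graph of a future sample of size $m$, up to isomorphism and a small fraction of edits. We conclude that neighbourhood hardness can be measured before the data are collected, and that the saving is exactly logarithmic in the worst case.

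**INDEX TERMS** Classification, data complexity, kissing number, learning curves, minimax estimation, nearest neighbours.

## I. INTRODUCTION

A supervised learning project usually starts with a small pilot sample and a decision about how many more examples to collect. Data complexity measures are meant to describe the difficulty of a problem, and several of them count neighbouring inputs that carry different labels [1]. They describe the sample at hand, whereas the decision concerns a sample that does not exist yet.

Grillo *et al.* [2] studied how this count relates to the number of examples that learning requires. For a labelling of a $k$-dimensional grid, their *Neighbour Input Variation* (NIV) is the number of adjacent pairs with different labels, divided by the number of inputs. They related it to classification error, but observed that it can be evaluated only when the labelling rule is known. They also asked for an analysis of the expected error and for an extension to partially defined problems.

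In practice, the error at a larger sample size is forecast by fitting a parametric learning curve [3]. For nearest neighbours, smoothness assumptions give asymptotic expansions that justify extrapolation [4], [5]. For linear models, Kong and Valiant [6] estimate the attainable error from fewer examples than learning needs, under distributional assumptions. Blum and Hu [7] need few labels, but have access to a large unlabelled sample. Distribution-free estimates such as leave-one-out [8] do not look beyond the present sample size.

The closest results concern the number of unseen species. Good and Toulmin [9] showed how to forecast it when the sample is doubled. Valiant and Valiant [10] and Orlitsky, Suresh and Wu [11] established that a logarithmic factor can be gained, and no more. Polyanskiy and Wu [12] found the optimal exponent for each fixed ratio $m/N$. In that problem two observations are either equal or unrelated. In classification they interact through a geometry, and a single example can change the predictions at many others.

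In this paper, we solve the forecasting problem in the geometric setting. To our knowledge, no distribution-free forecast reaching an unbounded multiple of the sample size was known there. Our contributions are the following:

- An explicit forecast for every stable local statistic, in any metric space (Theorem 2).
- The minimax error for forecasting the nearest neighbour error, uniformly in the pilot size, the target size and the dimension (Theorem 3). Accuracy $\varepsilon$ at size $m$ requires asymptotically $m\log(1/\varepsilon)/\log(m/\tau_k)$ examples, with leading constant one.
- A forecast of the entire labelled neighbour graph from $O(m/\log m)$ examples, and hence of every complexity measure of that graph that is stable under edits (Theorem 4).

Section II extends NIV to arbitrary distributions. Section III constructs the forecast and Section IV proves that it is optimal. Section V treats the whole graph. Section VI compares these results with the uniform grid of [2], and Section VII lists open questions.

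## II. MEASURING NEIGHBOUR VARIATION IN SAMPLED DATA

We begin with notation. Let $(X,\rho)$ be a separable metric space, $Y$ a finite set of labels with $|Y|\ge2$, and $P$ a distribution on $X\times Y$. Logarithms are natural and $\log^+x=\max(0,\log x)$. The letters $c,C$ denote positive constants that may change from line to line.

To break ties, each example receives an independent uniform mark $\xi\in[0,1]$, and we write $z=(x,y,\xi)$. The distance from $z$ to $z'$ is the pair $(\rho(x,x'),|\xi-\xi'|)$, ordered lexicographically. Ties then have probability zero. We also write $P$ for the law of a marked example, and $S_m$ for a set of $m$ independent examples.

Let $R(m)$ be the expected error of the nearest neighbour classifier trained on $S_m$. In two nested samples of sizes $m$ and $m'$, the nearest neighbours of a test point differ with probability $|m-m'|/\max(m,m')$. Thus, with $R(0)=1$,

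$$|R(m)-R(m')|\le |m-m'|/m. \tag{1}$$

*Definition 1: Let $\Omega(z,z')$ be the set of examples that are closer to $z$ than $z'$ is, and let $U(z,z')=P(\Omega(z,z'))$. For independent examples $Z,Z'$, the NIV profile $\eta(u)$ is the probability that their labels differ, given that $U(Z,Z')=u$.*

For example, take the uniform distribution on a grid of side $n\ge3$ with wrap-around, labelled by a function $f$. Then $\eta(u)=0$ for $u<n^{-k}$. For $n^{-k}<u<(2k+1)n^{-k}$, the value $\eta(u)$ is the NIV of $f$ divided by $k$. So NIV is one value of the profile. The following standard calculation shows that the whole profile determines the learning curve.

*Theorem 1: For every $P$ and $m\ge1$,*

$$R(m)=\int_0^1\eta(u)\,m(1-u)^{m-1}\,du. \tag{2}$$

*Proof:* Given $Z$, the distance to $Z'$ has no atoms, so $U(Z,Z')$ is uniform on $[0,1]$. Given both examples, $Z'$ is closer to $Z$ than $m-1$ further examples with probability $(1-U)^{m-1}$. Sum over the $m$ training examples. □

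Notice that $R(m)$ depends on the profile at scale $1/m$, which is finer than the spacing of a smaller pilot sample. How well this scale can be recovered depends on the following quantity.

*Definition 2: The kissing number $\tau$ of $X$ is the largest number of points $x_1,\dots,x_\tau$, all different from some point $x_0$, such that $\rho(x_i,x_j)\ge\max\{\rho(x_i,x_0),\rho(x_j,x_0)\}$ for $i\ne j$.*

In Euclidean space the condition forces angles of at least $60^\circ$ at $x_0$. Thus $\tau$ is the classical kissing number $\tau_k$, and $\log\tau_k=\Theta(k)$ [13]. The next fact is a form of Stone's lemma [8].

*Lemma 1: In a finite sample, an example $z$ is the nearest neighbour of at most $\tau+2$ examples. It is among the $K$ nearest neighbours of at most $eK(\tau+2)$ examples.*

*Proof:* Consider the examples whose nearest neighbour is $z$. Those located away from $z$ satisfy Definition 2. Among those at the location of $z$, at most one has a larger mark and at most one a smaller mark. For the second claim, keep each example other than $z$ with probability $1/K$. An example that had $z$ among its $K$ nearest neighbours survives and has $z$ as nearest neighbour with probability at least $1/(eK)$. Now apply the first claim. □

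*Definition 3: A local statistic of order $d$ assigns, measurably, a value $g(\sigma)\in[-1,1]$ and a region $\Omega(\sigma)$ to every ordered tuple $\sigma$ of between $1$ and $d$ distinct examples. The depth of a tuple from a sample $S$ is the number of elements of $S\setminus\sigma$ in $\Omega(\sigma)$. Tuples of depth zero are active. We put*

$$T(S)=\sum_{\sigma\text{ active in }S}g(\sigma),\qquad \theta(m)=\frac{\mathbb E\,T(S_m)}{m}.$$

*Let $A(S,z)$ be the sum of $|g(\sigma)|$ over the tuples that are active in exactly one of $S$ and $S\cup\{z\}$. The statistic is $(a,h)$-stable under $P$ if, for every $i\ge0$ and an independent example $Z$,*

$$\mathbb E\,A(S_i,Z)\le a,\qquad \mathbb E\,A(S_i,Z)^2\le a^2h.$$

As an example, take pairs $(z,z')$ with region $\Omega(z,z')$, and let $g$ indicate that their labels differ. Then $T$ counts the examples whose nearest neighbour has another label, and $\theta(m)=R(m-1)$. If $D$ examples adopt $Z$ as their nearest neighbour, then $A\le1+2D$. Exchangeability gives $\mathbb ED\le1$, and Lemma 1 gives $D\le\tau+2$. Hence $\mathbb EA\le3$ and $\mathbb EA^2\le3(2\tau+5)$, so **this statistic is $(5,\tau)$-stable under every $P$**.

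For a particular distribution, $h$ may be much smaller than $\tau$. It measures the presence of hubs, which are points that serve as the neighbour of many others [14].

## III. FORECASTING FROM A PILOT SAMPLE

Let $J_0$ be the Bessel function, $L_j$ the Laguerre polynomials, and $p_j(u)=e^{-u}u^j/j!$. We use the following classical facts for $u,v\ge0$ and $t>0$ [15]. We have $|J_0|\le1$, $|L_j(v)|\le e^{v/2}$, and

$$\sum_{j\ge0}p_j(u)L_j(v)=J_0(2\sqrt{uv}), \tag{3}$$

$$\int_0^\infty p_j(u)J_0(2\sqrt{uv})\,du=e^{-v}L_j(v), \tag{4}$$

$$\int_0^\infty e^{-tu}J_0(2\sqrt{uv})\,du=t^{-1}e^{-v/t}. \tag{5}$$

Write $\mathcal Hf(u)=\int_0^\infty f(v)J_0(2\sqrt{uv})\,dv$ and $\mathcal Df=(vf')'$.

*Lemma 2: Let $f$ be smooth on $[0,\infty)$, with $f$ and its derivatives decaying exponentially. For every integer $q\ge0$,*

$$|\mathcal Hf(u)|\le u^{-q}\,\|\mathcal D^qf\|_1, \tag{6}$$

$$\Big|\int_0^\infty f(v)e^{-v/2}L_j(v)\,dv\Big|\le (j+\tfrac12)^{-q}\,\|(\mathcal D-v/4)^qf\|_1. \tag{7}$$

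*Proof:* The function $v\mapsto J_0(2\sqrt{uv})$ is an eigenfunction of $\mathcal D$ with eigenvalue $-u$. The function $e^{-v/2}L_j(v)$ is an eigenfunction of $\mathcal D-v/4$ with eigenvalue $-(j+\frac12)$. Both are bounded by one. Integrate by parts $2q$ times. The boundary terms at zero vanish because they contain a factor $v$. □

Both $|\mathcal D^qf|$ and $|(\mathcal D-v/4)^qf|$ are at most $C_q(1+v)^q\max_{i\le2q}|f^{(i)}(v)|$. Also, the substitution $v=tx$ turns $\mathcal D$ into $t^{-1}$ times the same operator in $x$.

*Theorem 2: Let $T$ be a local statistic of order $d$. Let $a>0$, $h\ge1$, $m\ge3N$ and $\lambda=(N/m)\log^+(N/h)$. There are forecasts $\hat\theta(m')$, computed from $N$ examples, such that*

$$\mathbb E\max_{N\le m'\le m}|\hat\theta(m')-\theta(m')|\le a\,(2+\lambda)^{C_d}\,e^{-\lambda} \tag{8}$$

*for every $P$ under which $T$ is $(a,h)$-stable.*

*Proof:* Constants in this proof depend only on $d$. Inserting the examples one at a time gives

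$$\mathbb E\sum_{\sigma\text{ active in }S_i}|g(\sigma)|\le ai,\qquad |\mathbb ET(S_i)-\mathbb ET(S_{i'})|\le a|i-i'|. \tag{9}$$

In particular $|\theta|\le a$, and we clip all forecasts to $[-a,a]$. For bounded $\lambda$ the zero forecast suffices, so assume that $\lambda$ exceeds a large constant. Since $\lambda\le\frac13\log N$, errors of order $aN^{-1/2}$ can be absorbed in (8).

*Step 1: Poisson samples.* Put $\bar N=N-N^{3/4}$. A Poisson variable of mean $\bar N$ exceeds $N$ with probability at most $N^{-1/2}$. We may therefore assume that the pilot is a Poisson process $\Pi$ of intensity $\bar NP$.

Put $t=m'/\bar N$ and $t_1=m/\bar N$, so that $1\le t\le t_1$ and $t_1\ge3$. For $1\le r\le d$, define a signed measure $\mu_r$ on $[0,\infty)$ by

$$\int f\,d\mu_r=\bar N^{\,r-1}\,\mathbb E\big[g(\sigma)\,f(\bar NP(\Omega(\sigma)))\big],$$

where $\sigma$ consists of $r$ independent examples. By the multivariate Mecke equation [16], the mean of $T/m'$ on a Poisson sample of mean $m'$ is

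$$\tilde\theta(t)=\sum_{r=1}^d t^{r-1}\int e^{-tu}\,d\mu_r(u).$$

By (9), it differs from $\theta(m')$ by at most $a/\sqrt{m'}$. The same formula for $|g|$, together with (9), gives $s^{r-1}\int e^{-su}d|\mu_r|\le a$ for all $s>0$. Taking $s=1/u$, we obtain

$$|\mu_r|([0,u])\le e\,a\,u^{r-1}\qquad(u>0). \tag{10}$$

*Step 2: The forecast.* Let $Q_{r,j}$ be the sum of $g(\sigma)/\bar N$ over the $r$-tuples of depth $j$ in $\Pi$. The Mecke equation gives $\mathbb EQ_{r,j}=\int p_j\,d\mu_r$. Put

$$\ell=\log(\bar N/h),\qquad V=\ell-(4d+4)\log\ell.$$

Then $\lambda-C\le\ell/t_1\le\lambda$. As $\lambda$ is large, we have $V\ge\ell/2$ and $V/t_1\ge d$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$w_j(t)=\int_0^V\chi\Big(\frac{V-v}{t}\Big)e^{-v/t}L_j(v)\,dv,\qquad \hat\theta(m')=\sum_{r=1}^d t^{r-2}\sum_{j\ge0}w_j(t)\,Q_{r,j}. \tag{11}$$

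*Step 3: Bias.* By (3) and (5),

$$\sum_jw_j(t)p_j(u)=te^{-tu}-\mathcal Hb(u),\qquad b(v)=\Big(1-\chi\Big(\frac{V-v}{t}\Big)\Big)e^{-v/t}.$$

Put $\kappa=V/t\ge d$. As a function of $x=v/t$, the function $b$ vanishes for $x\le\kappa-1$, and each of its derivatives is $O(e^{-x})$. Therefore $\|\mathcal D^qb\|_1\le C_qt^{1-q}\kappa^qe^{-\kappa}$. Using (6) with $q=0$ and $q=d$,

$$|\mathcal Hb(u)|\le Cte^{-\kappa}\min\{1,(\kappa/(tu))^d\}.$$

By (10) and summation over dyadic intervals, this minimum has $|\mu_r|$-integral at most $Ca(\kappa/t)^{r-1}$. Thus the bias with respect to $\tilde\theta(t)$ is at most $Ca\kappa^de^{-\kappa}$. Since $\kappa\ge d$, this bound is largest at $t=t_1$.

*Step 4: Fluctuations.* We use the sampling argument of Clarkson and Shor [17]. Let $Z$ be an independent example. Let $A_j$ be the sum of $|g|$ over two kinds of tuples:

- tuples of $\Pi\cup\{Z\}$ that contain $Z$ and have depth at most $j$;
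- tuples of $\Pi$ that have depth at most $j$ in $\Pi$ and contain $Z$ in their region.

Inserting $Z$ changes $Q_{r,j}$ by at most $A_j/\bar N$.

Form $\Pi'$ by keeping each point of $\Pi$ with probability $p=1/(j+2)$. Each tuple counted in $A_j$ is counted in $A(\Pi',Z)$ with probability at least $p^d(1-p)^j\ge p^d/e$. Hence

$$A_j\le e(j+2)^d\,\mathbb E[A(\Pi',Z)\mid\Pi,Z].$$

The Poincaré inequality for Poisson processes [16] states that $\operatorname{Var}F(\Pi)\le\bar N\,\mathbb E(F(\Pi\cup\{Z\})-F(\Pi))^2$. With Jensen's inequality and stability, it gives

$$\sqrt{\operatorname{Var}Q_{r,j}}\le e\,a\,(j+2)^d\,e^{-\ell/2}.$$

Now apply (7) with $q=d+2$ to $f(v)=\chi((V-v)/t)\,e^{v/2-v/t}$. Since $t_1\ge3$, we obtain, uniformly for $1\le t\le t_1$,

$$|w_j(t)|\le C\,(V/(j+1))^{d+2}\,e^{V/2-V/t_1}.$$

As $t\le V\le\ell$, it follows that

$$\mathbb E\max_{m'}|\hat\theta(m')-\mathbb E\hat\theta(m')|\le Ca\,\ell^{2d+2}e^{(V-\ell)/2}e^{-V/t_1}=Ca\,e^{-V/t_1}.$$

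Finally, $\ell^{1/t_1}\le(t_1\lambda)^{1/t_1}\le2\lambda$, so $e^{-V/t_1}\le C\lambda^{4d+4}e^{-\lambda}$. Adding the bias proves (8). □

For the nearest neighbour error, $Q_{2,j}$ is the normalized count of pilot examples whose $(j+1)$th neighbour has a different label. So the forecast is a fixed linear combination of counts of the kind proposed in [2]. Without the cutoff, the weights would be the Good–Toulmin weights $t(1-t)^j$, which grow exponentially when $t>2$. Truncating their Laguerre integral, rather than the series in $j$, gives the optimal exponent.

## IV. THE LIMIT OF FORECASTING

Let $\mathcal E_k(N,m)$ be the infimum, over all forecasts $\hat R$ based on $N$ examples, of $\sup_P\mathbb E|\hat R-R(m)|$. The supremum is over all distributions on $\mathbb R^k\times Y$, with the Euclidean metric.

The next theorem determines this quantity. Its lower bound compares two priors on Poisson rates, as in [10] and [12], where Laguerre polynomials also appear. The geometric ingredient is that each hidden rate controls the predictions at about $\tau_k/2$ points.

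*Theorem 3: There is an absolute constant $C$ such that, for all $k\ge1$, $N\ge1$ and $m\ge3N$,*

$$(2+\lambda)^{-C}e^{-\lambda}\le\mathcal E_k(N,m)\le(2+\lambda)^{C}e^{-\lambda},\qquad\lambda=\frac Nm\log^+\frac N{\tau_k}. \tag{12}$$

*The lower bound holds even for two labels given by a known deterministic rule.*

*Proof:* The upper bound follows from Theorem 2, the example after Definition 3, and (1). We prove the lower bound.

*Step 1: Stars.* Take $\tau_k$ unit vectors with mutual distances at least one. Some open hemisphere contains $s=\lceil\tau_k/2\rceil$ of them. Call these the *leaves* and label them $0$. A point slightly displaced from the origin towards the pole of that hemisphere is at distance less than one from each leaf. Call it the *hub* and label it $1$. A leaf that is absent from the training sample is misclassified whenever its hub is present.

*Step 2: The case $m\le Bs$, for a constant $B$.* Let $P_0$ give mass $1/m$ to each of $s'=\min(s,\lfloor m/2\rfloor)$ leaves. Give the remaining mass to a distant point with label $0$. Then $R(m)=0$. Obtain $P_1$ by moving mass $1/m$ from the distant point to the hub. Under $P_1$,

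$$R(m)\ge\frac{s'}m\Big[\Big(1-\frac1m\Big)^m-\Big(1-\frac2m\Big)^m\Big]\ge c_B.$$

The two laws of the pilot have total variation distance at most $N/m\le1/3$. Hence $\mathcal E_k(N,m)\ge c_B/3$.

*Step 3: Parameters.* We choose large absolute constants $C_1$, $N_0$ and $C_2$, in this order. We may assume $N\ge N_0$. Otherwise, either $m<3N_0$ and Step 2 applies, or we can increase $N$ to $N_0$. This only helps the forecaster and leaves $\lambda$ bounded. Put

$$\bar N=N+N^{3/4},\quad t=\frac m{\bar N},\quad\kappa=\lambda+C_1\log(2+\lambda),\quad V=t\kappa,\quad M=\Big\lfloor\frac m{8s\kappa}\Big\rfloor.$$

Notice that $t\ge1$. We may also assume

$$m/s\ge C_2\,\kappa^5e^{2\kappa}. \tag{13}$$

Indeed, if $\lambda>0$ then $m/s\ge N/\tau_k\ge e^{3\lambda}$. So the failure of (13) forces $\lambda$, and then $m/s$, to be bounded, and Step 2 applies.

*Step 4: Two priors.* Let $\beta_0\ge0$ be a fixed smooth function supported on $[0,1]$, with integral one. Put

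$$\beta(v)=\beta_0(v/t-\kappa),\qquad\phi=\mathcal H\beta,\qquad\pi(u)=\frac{3t}\kappa\Big(1+\frac{tu}\kappa\Big)^{-4}.$$

The function $\pi$ is a convex probability density on $[0,\infty)$, with mean $\kappa/(2t)$ and second moment $\kappa^2/t^2$. By (6) with $q=0$ and $q=4$, we have $|\phi|\le C\kappa\pi$. By (5),

$$\int_0^\infty\phi(u)e^{-xu}\,du=\frac1x\int\beta(v)e^{-v/x}\,dv\qquad(x>0). \tag{14}$$

The right side vanishes to all orders as $x\to0$. Therefore $\int\phi=\int u\phi=0$. For a small absolute constant $c_0$, the functions

$$\pi_\pm=\pi\pm c_0\phi/\kappa$$

are thus probability densities with the same mean, and they lie between $\pi/2$ and $3\pi/2$.

Place $M$ stars far apart. Add to each star an *anchor* with label $0$, at distance $10$ from its centre. Define a random measure $\mu$ as follows:

- each leaf has mass $1/t$;
- each anchor has mass $2\kappa/t$;
- the hubs have independent masses $u_1,\dots,u_M$, all drawn from $\pi_+$ or all from $\pi_-$;
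- one distant point with label $0$ has mass $\bar N-M(s+5\kappa/2)/t\ge\bar N/2$.

The data distribution is $P=\mu/|\mu|$, where $|\mu|$ is the total mass. Under both priors,

$$\mathbb E|\mu|=\bar N,\qquad\operatorname{Var}|\mu|\le2M\kappa^2/t^2\le\min\{\kappa\bar N,\ \bar N^2/M\}. \tag{15}$$

*Step 5: The pilot cannot distinguish the priors.* Give the forecaster a Poisson sample of intensity $\mu$. Since $\kappa=O(\log N)$, (15) and Chebyshev's inequality show that it has at least $N$ points with probability $0.99$ or more. In that case, $N$ of its points chosen at random are an independent sample from $P$.

The law of the Poisson sample depends on the prior only through the $M$ independent hub counts. Each has law $q_j^\pm=\int p_j\pi_\pm$. Use (4), and then (7) with $q=3$ and $f=\beta e^{-v/2}$. As $\beta$ is supported in $[V,2V]$,

$$|q_j^+-q_j^-|\le C\,V^3(j+1)^{-3}e^{-V/2}.$$

The function $p_j$ is a probability density with mean $j+1$. Jensen's inequality gives

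$$q_j^-\ge\tfrac12\pi(j+1)\ge cV^{-5}(j+1)^{-4}.$$

The chi-square divergence $\delta=\sum_j(q_j^+-q_j^-)^2/q_j^-$ is therefore at most $CV^{11}e^{-V}$.

With $\ell=\log^+(N/\tau_k)$, we have $M\le4te^\ell$ and $t\lambda=\ell N/\bar N\ge\ell-2$. Consequently,

$$M\delta\le Ct\,(t\kappa)^{11}(2+\lambda)^{-C_1t}\le0.01$$

when $C_1$ is large. The two laws of the sample have total variation distance at most $\frac12\sqrt{(1+\delta)^M-1}<0.1$.

*Step 6: The future errors differ.* Let $\tilde R$ be the expected error, given $\mu$, after training on a Poisson sample of intensity $t\mu$. Each anchor, and the distant point, is missing with probability at most $e^{-2\kappa}$.

Suppose that the anchor of a star is present. Then a leaf is misclassified exactly when it is absent and its hub is present. The hub is misclassified exactly when it is absent. Hence

$$\tilde R=\frac1{t|\mu|}\sum_{i=1}^MG(tu_i)+O(e^{-2\kappa}),\qquad G(x)=\frac se(1-e^{-x})+xe^{-x}.$$

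Put $\gamma_\pm=(M/m)\int G(tu)\pi_\pm(u)\,du$. Since $0\le G\le s$, the variance of $m^{-1}\sum_iG(tu_i)$ is at most $1/M$. Combining this with (15) and (1), we find that under each prior

$$|R(m)-\gamma_\pm|\le C(M^{-1/2}+e^{-2\kappa}) \tag{16}$$

with probability at least $0.98$.

On the other hand, (14) and its derivative at $x=t$ give

$$-\int G(tu)\phi(u)\,du=\frac1t\int\beta(v)\Big(\frac se+\frac vt-1\Big)e^{-v/t}\,dv\ge s\,e^{-\kappa-2}.$$

Thus $\Delta=\gamma_--\gamma_+\ge c\kappa^{-2}e^{-\kappa}$. By (13), the right side of (16) is less than $\Delta/4$ when $C_1$ and $C_2$ are large.

Suppose that a forecast had expected error at most $\Delta/100$ for every $P$. By Markov's inequality, choosing the nearer of $\gamma_+$ and $\gamma_-$ would identify the prior with probability at least $0.9$. This contradicts Step 5. Therefore $\mathcal E_k(N,m)\ge\Delta/100$, which proves (12). □

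The distributions in the proof have finite support, and the argument uses only strict comparisons of distances. After rounding and scaling, they are partially defined problems on a grid.

Theorem 3 has three direct consequences:

1. For fixed $k$ and a fixed ratio $m/N\ge3$, the error is $N^{-N/m}$ up to logarithmic factors. This is also the exponent for unseen species [12].
2. For $m\ge3N$, the error tends to zero if and only if $m=o(N\log^+(N/\tau_k))$. If $\tau_k\ge N$, which occurs in dimension $O(\log N)$, even the effect of tripling the sample cannot be forecast consistently.
3. If $\varepsilon\to0$ and $\log(1/\varepsilon)=o(\log^+(m/\tau_k))$, the smallest pilot that achieves error $\varepsilon$ has size

$$N=(1+o(1))\,\frac{m\log(1/\varepsilon)}{\log(m/\tau_k)}. \tag{17}$$

## V. FORECASTING THE WHOLE NEIGHBOUR GRAPH

Some complexity measures are not local. For example, regularization by NIV, as suggested in [2], minimizes over all relabellings the number of changed labels plus a multiple of the number of neighbouring pairs with different labels. We now forecast such measures all at once.

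Let $G_K(S)$ be the directed graph with an arc from each example of $S$ to each of its $K$ nearest neighbours. Vertices carry their labels, and arcs carry their ranks $1,\dots,K$. An *edit* inserts an arc, deletes an arc or changes a label.

We use two published results.

- **Separators** (Miller, Teng, Thurston and Vavasis [18]). Fix $D$ and $K$. From the $K$-nearest neighbour graph of $m$ distinct points in $\mathbb R^D$, one can remove $O(m^{1-1/D})$ vertices so that every component has at most $\frac{D+1}{D+2}m$ vertices.
- **Local determination** (Newman and Sohler [19, Theorem 3.1]). A family of graphs of bounded degree is *hyperfinite* if, for every $\varepsilon>0$, each member on $m$ vertices splits into components of size $O_\varepsilon(1)$ after deleting at most $\varepsilon m$ edges. For such a family and each $\varepsilon>0$, there are $r$ and $\delta>0$ with the following property. Take two members with the same sufficiently large order $m$, whose frequency vectors of rooted radius-$r$ balls are within $\delta$ in $\ell_1$. Then they are isomorphic after at most $\varepsilon m$ edge edits.

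*Theorem 4: Fix $k$, $K$, $Y$ and $\varepsilon>0$. There is a constant $C$ such that the following holds for all large $m$. From $\lceil Cm/\log m\rceil$ examples of an arbitrary distribution on $\mathbb R^k\times Y$, one can construct a labelled graph $\hat G$ on $m$ vertices. With probability at least $1-\varepsilon$, it is isomorphic, after at most $\varepsilon m$ edits, to $G_K(S_m)$ for an independent sample $S_m$. For small $\varepsilon$, no method achieves this with $o(m/\log m)$ examples.*

*Proof: Step 1: Local patterns determine the graph.* Let $\mathcal G$ be the family of all graphs $G_K(S)$. Its degrees are bounded by Lemma 1. For a given $S$ and a small enough $\alpha>0$, the points $(x,\alpha\xi)\in\mathbb R^{k+1}$ realize our order of distances. So the separator theorem applies.

The subgraph induced on $S'\subset S$ is contained in $G_K(S')$, so separators can be removed recursively. Stopping at components of size at most $b$ removes $O(mb^{-1/(k+1)})$ vertices. Hence $\mathcal G$ is hyperfinite.

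To apply local determination, we encode labels and ranks in a simple graph. Identify $Y$ with $\{1,\dots,|Y|\}$, and attach $K+1+y$ pendant vertices to each vertex of label $y$. Replace an arc of rank $i$ by a path with two inner vertices, carrying $i$ and $K+1$ pendant vertices in that order. Pad with isolated vertices so that the order depends only on $m$.

The encoded family is hyperfinite and has bounded degree. Its ball frequencies are linear functions of the original ones. Moreover, the encoding is decoded locally, so each edge edit affects only boundedly many labels and arcs. Thus local determination holds for $\mathcal G$, with labels and ranks.

For a connected graph $H$ with labels and ranked arcs, let $T_H$ count the injective maps from $H$ into $G_K(S)$ that preserve labels, arcs and ranks. Suppose that $H$ is a rooted radius-$r$ ball. The number of such maps that send its root to a vertex $v$ depends only on the radius-$r$ ball at $v$. Ordering the finitely many ball types by their number of arcs makes the resulting matrix triangular, with positive diagonal. So the ball frequencies are fixed linear combinations of the quantities $T_H/m$.

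We conclude that there are finitely many patterns $H$ and a number $\delta'>0$ with the following property. Two members of $\mathcal G$ on $m$ vertices, whose values $T_H/m$ all agree within $\delta'$, are within $\varepsilon m$ edits.

*Step 2: Each $T_H$ is a stable local statistic.* Represent a map by a tuple. List first the images of the vertices of $H$, and then their remaining out-neighbours in increasing order of mark.

Set $g(\sigma)=1$ if $\sigma$ has more than $K$ elements and has this form when neighbours are computed inside $\sigma$. Otherwise set $g(\sigma)=0$. Let $\Omega(\sigma)$ contain the examples that are closer to one of the images than the $K$th neighbour of that image in $\sigma$. For $|S|>K$, active tuples with $g=1$ correspond exactly to the maps counted by $T_H$. The order is at most $(K+1)|H|$.

Inserting $z$ creates or destroys such a tuple only if one of its images is $z$ or has $z$ among its $K$ nearest neighbours. By Lemma 1 there are boundedly many such vertices. Each lies in boundedly many copies of $H$, because $H$ is connected and degrees are bounded. Hence $A(S,z)\le a_H$ for a constant $a_H$, and $T_H$ is $(a_H,1)$-stable.

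*Step 3: Construction.* Apply Theorem 2 to each pattern. With $N=\lceil Cm/\log m\rceil$ we have $\lambda\ge C/2$ for large $m$. The Efron–Stein inequality gives $\operatorname{Var}(T_H(S_m)/m)=O(1/m)$. Therefore, for large $C$ and $m$, all forecasts are within $\delta'/2$ of the values $T_H(S_m)/m$ with probability at least $1-\varepsilon$.

Let $\hat G$ be a member of $\mathcal G$ on $m$ vertices that minimizes the largest discrepancy from the forecasts. On the preceding event, its discrepancy is at most $\delta'/2$, since $G_K(S_m)$ is a candidate. Step 1 gives the claim.

*Step 4: Optimality.* Given any $\hat G$ with the stated guarantee, count its rank-one arcs that join different labels, divide by $m$, and clip to $[0,1]$. By Lemma 1 and the variance bound above, this forecasts $R(m)$ with expected error $O_k(\varepsilon)+o(1)$. If $N=o(m/\log m)$, then $\lambda\to0$, and Theorem 3 bounds this error below by an absolute constant. This is impossible for small $\varepsilon$. □

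Consider any isomorphism-invariant measure that changes by a bounded amount under one edit. Theorem 4 forecasts it within $O(\varepsilon m)$, simply by evaluating it on $\hat G$. This covers the regularized optimum described above and the leave-one-out error of the $K$-nearest neighbour rule. It also covers the smallest number of vertices whose removal leaves no arc between different labels.

## VI. DISCUSSION

In [2], the obstacle to measuring NIV is that the labelling rule is unknown. The lower bound in Theorem 3 holds even when the rule is known, so the unknown distribution of the inputs is an obstacle by itself. The next theorem shows that it is the larger of the two. When the input distribution is known, as on the uniform grid of [2], a birthday argument gives a quadratic saving.

*Theorem 5: If the distribution of the inputs is known, then $N\ge2$ examples give an unbiased forecast of $R(m)$ with variance at most $C(\tau/N+m/N^2)$. Conversely, for fixed $k$ and large $m$, there is a uniform grid on which expected error below $1/5$ for all labellings requires $N\ge c_k\sqrt m$.*

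*Proof:* The function $W(z,z')=\mathbf 1[y\ne y']\,m(1-U(z,z'))^{m-1}$ is known. Average it over all ordered pairs of pilot examples. Theorem 1 shows that the average is unbiased, and $\mathbb EW^2\le m^2/(2m-1)\le m$.

The conditional mean of $W$ given $z$ is at most one. Its conditional mean given $z'$ is at most the expected number of examples of $S_m$ that adopt $z'$ as their nearest neighbour. By Lemma 1, this is at most $\tau+2$. Since $\mathbb EW\le1$, both conditional means have second moment at most $\tau+2$. Expanding the variance over pairs that share one or two examples gives the bound.

For the converse, divide a very fine grid into between $\alpha m/2$ and $\alpha m$ equal cubes, where $\alpha>0$ is small in terms of $k$. Assign independent fair labels either to the individual points or to the cubes.

In the first case, the mean of $R(m)$ is at least $0.49$. In the second it is at most $0.01$, because the nearest neighbour lies in the cube of the test point with probability tending to one as $\alpha\to0$. The two pilots can be coupled to agree unless two examples share a cube. That event has probability at most $N^2/(\alpha m)$. If this is at most $0.05$, every forecast has expected error greater than $1/5$ in one of the cases. □

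Table 1 collects the three regimes.

**TABLE 1. Pilot size needed to forecast $R(m)$ to a small constant accuracy.**

| Input distribution | Dimension | Pilot size |
|---|---|---|
| Known | Fixed | $\Theta(\sqrt m)$ |
| Unknown | Fixed | $\Theta(m/\log m)$ |
| Unknown | $\tau_k\ge m$ | $\Omega(m)$ |

The last row is a worst case caused by hubs. Theorem 2 still applies in any dimension to distributions with small $h$. However, Step 2 of the proof of Theorem 3 shows that a decisive hub can be absent from the pilot. So in high dimension, a bound on $h$ is an assumption that the pilot cannot verify.

## VII. CONCLUSION

We have determined how far the occurrence of neighbouring inputs with different labels can be forecast from a pilot sample. Theorem 1 places NIV within a profile that determines the nearest neighbour learning curve. Theorems 2 and 3 show that this curve can be forecast up to sample sizes of order $N\log(N/\tau_k)$, and no further. Theorem 4 shows that, in fixed dimension, the same logarithmic saving holds for the entire labelled neighbour graph. All results are theoretical, and we have neither optimized the constants nor tested the forecasts on data.

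Several questions remain open:

- The two sides of (12) differ by a power of $2+\lambda$. The exact power is not known.
- Theorem 4 concerns sample size only. Its construction is an exhaustive search, and we have not determined its dependence on $\varepsilon$.
- Support vector machines and greedy decision trees are not described by local statistics of bounded order. Our results do not decide how far their learning curves can be forecast.
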